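\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm, geometry, mathptmx}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\nf}{{\downarrow}}
\newcommand{\edge}{\rightsquigarrow}

\title{On the Common Term Problem for Convergent Dwindling Systems\\
with Few or Short Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Common Term (CT)} problem is a dual of unification. Ak\c{c}am,
Hono and Narendran proved it undecidable when a finite, dwindling and
convergent string rewriting system is part of the input. We show that it is
undecidable for one \emph{fixed} dwindling convergent system with \emph{two
rules} over a \emph{two-letter} alphabet. This is optimal: for dwindling
convergent systems with one rule we solve the problem in polynomial time. We
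also prove undecidability for a second fixed dwindling convergent system,
with more rules and letters, whose left-hand sides have length three. That
length is optimal as well.
\end{abstract}

\section{Introduction}

In unification two terms are given, and one looks for a substitution that
makes them equal modulo a theory. Ak\c{c}am, Hono and Narendran~\cite{AHN}
studied the dual question, in which two substitutions are given and one looks
for a term on which they agree. It includes the search for expressions that a
loop body leaves unchanged. When all function symbols are unary, terms become
strings and the question takes the following form.

\medskip\noindent
{\large\bf Common Term Problem (CT)}
\begin{description}
\item[Input:] A string rewriting system $R$ over $\Sigma$ and strings
$\alpha,\beta\in\Sigma^*$.
\item[Question:] Is there a $W\in\Sigma^*$, called a \emph{solution}, with
$\alpha W\approx_R\beta W$?
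\end{description}

\noindent\underline{Example}: Modulo $abb\to ab$ the strings $ab$ and $a$ are
not congruent, but $W=b$ is a solution for them.

\medskip
This rule is \emph{dwindling}: it only erases a suffix of its left-hand side.
Dwindling convergent systems are a unary case of the subterm convergent
theories of protocol analysis. The main theorem of~\cite{AHN} says that CT is
undecidable for this class. We determine how small an undecidable system in
the class can be.
\begin{itemize}
\item[-] CT is undecidable for a fixed dwindling convergent system with two
rules over two letters (Theorem~\ref{two}).
\item[-] CT is decidable in polynomial time for dwindling convergent systems
with one rule, even when the rule is part of the input (Theorem~\ref{one}).
\item[-] CT is undecidable for another fixed dwindling convergent system whose
left-hand sides all have length three (Theorem~\ref{three}).
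\end{itemize}
The first undecidable system has very long rules, and the second has many
rules and letters.

\section{Definitions}

See~\cite{BO} for background on string rewriting. All systems are finite. We
write $\lambda$ for the empty string and $\approx_R$ for the congruence
generated by $R$. A nonempty string is \emph{unbordered} if none of its
nonempty proper prefixes is also a suffix of it. A system is
\begin{itemize}
\item[-] \emph{convergent} if it is terminating and confluent; then each
string $X$ has a unique normal form $X\nf$;
\item[-] \emph{dwindling} if in each rule $l\to r$ the string $r$ is a proper
prefix of the left-hand side (\emph{lhs}) $l$;
\item[-] \emph{monadic} if $|l|>|r|$ and $|r|\le1$ in each rule;
\item[-] \emph{overlap-free} if no lhs is a substring of the lhs of another
rule, and no nonempty proper prefix of an lhs is a suffix of an lhs.
\end{itemize}
A dwindling overlap-free system terminates and has no critical pairs, so it is
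convergent.

Let $R$ be dwindling and convergent, $X$ irreducible and $c$ a letter. Either
$Xc$ is irreducible, or $Xc=Pl$ for a rule $l\to r$, and then $(Xc)\nf=Pr$ is
a prefix of $X$. We therefore regard normal forms as \emph{stacks} with the
top at the right. To \emph{read} $W$ from $(\alpha,\beta)$ is to pass through
the pairs $((\alpha W')\nf,(\beta W')\nf)$ for the successive prefixes $W'$ of
$W$. A shortest solution is irreducible, since its normal form is a solution
too.

\section{Common Term Problem}

Otto, Narendran and Dougherty~\cite{OND} showed that CT is decidable in
polynomial time for monadic convergent systems (their Lemma~3.7), and that it
is undecidable for a fixed length-reducing convergent system. The dwindling
system of~\cite{AHN} is built from an instance of the generalized Post
correspondence problem. For $n$ intermediate dominoes it has $2n+16$ rules,
and their left-hand sides contain the dominoes. The extended
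paper~\cite{ACHNP} uses the same construction. It also shows that the case
$\beta=\lambda$, the \emph{fixed point problem}, is solvable in polynomial
time for dwindling convergent systems. Damanik and Tiu~\cite{DT} proved both
divisibility problems decidable for this class. For unrestricted systems,
Matiyasevich and S\'enizergues~\cite{MS} proved accessibility and termination
undecidable with three rules; we do not use their encodings.

From~\cite{AHN} we take the plan of letting a solution first fill two stacks
and then empty them, so as to check a Post correspondence. We need the
following classical fact. There are an alphabet $\Delta$ and a finite set
$D\subseteq\Delta^+\times\Delta^+$ of \emph{dominoes} for which this problem,
$\mathit{MPCP}(D)$, is undecidable:
\begin{description}
\item[Given:] Strings $u,v\in\Delta^+$.
\item[Question:] Are there $k\ge1$ and $(g_1,h_1),\dots,(g_k,h_k)\in D$ with
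$ug_1\cdots g_k=vh_1\cdots h_k$?
\end{description}
This is the reduction in~\cite[Section~8.5]{HU}, applied to a Turing machine
with a non-recursive language. The input of the machine occurs only in the
start domino $(u,v)$. We fix such a set $D$.

The first lemma restricts what a shortest solution can do. Let $R$ be
dwindling and overlap-free. Call a string \emph{live} if it is a concatenation
of proper prefixes of left-hand sides. Prefixes of live strings are live. Live
strings are irreducible: an lhs ending inside one of the pieces would either
lie in that piece or have a nonempty prefix of it as a suffix.

\begin{lemma}\label{live}
Let $R$ be dwindling and overlap-free, let $\alpha,\beta$ be live, and let $W$
be a shortest solution. Then both stacks stay live while $W$ is read.
\end{lemma}

\begin{proof}
Suppose that the first stack does not. Write $W=W_1cW_2$, where $c$ is the
first letter after which it is not live, and let $X=(\alpha W_1)\nf$. Prefixes
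of $X$ are live, so $Xc$ is irreducible. So is $W_2$. If an lhs crossed the
boundary between $Xc$ and $W_2$, then $Xc$ would be a prefix of $X$ followed
by a proper prefix of that lhs, and hence live. Thus $XcW_2$ is the common
normal form of $\alpha W$ and $\beta W$, and $Xc$ is its shortest prefix that
is not live.

The second stack therefore also ceases to be live. The same argument gives
$W=W_1'c'W_2'$ and $Y=(\beta W_1')\nf$ with $Yc'=Xc$ and $W_2'=W_2$. Then
$W_1'=W_1$ is a shorter solution, a contradiction.
\end{proof}

\subsection{Dwindling systems with two rules}

Encode the digits $i\in\{0,1,2,3\}$ by
\[ \code{i}=b\,(ba)^i, \]
and extend $\code{\cdot}$ to a homomorphism. None of the four code words is a
suffix of another. Hence $\code{X}$ is a suffix of $\code{Y}$ exactly when $X$
is a suffix of $Y$. For $V\in\{0,1,2\}^+$, let $S_V$ be the following system
over $\{a,b\}$:
\begin{eqnarray*}
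\code{2\,V\,3} & \to & \code{0},\\
\code{1\,V\,3} & \to & \code{1\,V\,2}.
\end{eqnarray*}
It is dwindling. The nonempty proper prefixes of $\code3$ are the codes of
$0$, $00$, $1$, $10$, $2$ and $20$. So every proper prefix of an lhs is the
code of a string over $\{0,1,2\}$. Since both left-hand sides end in $\code3$
and neither is a suffix of the other, $S_V$ is overlap-free. Its live strings
are exactly the codes of strings over $\{0,1,2\}$.

We choose $V$ in three steps. The two rules simulate a one-player game on two
stacks of digits. That game simulates a more flexible one, which in turn
simulates a machine for $\mathit{MPCP}(D)$. In both games a position is a pair
of stacks, each move may also be made with the two stacks exchanged, and a
position is \emph{winning} if some sequence of moves leads from it to
$(\lambda,\lambda)$.

\paragraph{The digit game.}
Put $C=1V$. The stacks are strings over $\{0,1,2\}$, and the moves are
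\[
\begin{array}{lll}
\text{pop:} & (Xi,\,Yj)\vdash(X,\,Y) & \text{if } |i-j|\le1,\\[2pt]
\text{call:}& (Xi,\,Yj)\vdash(X,\,YC)& \text{if } i=j+1.
\end{array}
\]
In particular, there is no move when the top digits are $0$ and $2$.

\begin{lemma}\label{digit}
Suppose that $C$ is unbordered and that $V$ is a substring of neither of the
strings $A,B\in\{0,1,2\}^*$. Then $\code{A0},\code{B0}$ have a solution modulo
$S_V$ if and only if $(A,B)$ is winning in the digit game.
\end{lemma}

\begin{proof}
We omit the brackets around stacks.

For the ``if'' direction we show that for every move $(X,Y)\vdash(X',Y')$,
reading a suitable string leads from $(X0,Y0)$ to $(X'0,Y'0)$. As $\code0=b$,
it suffices to find a string that begins with $b$ and leads from $(X,Y)$ to
$(X'0,Y'0)$. Let $\sigma=ba$ and $\tau=\code{V3}$. Appending $\sigma$ raises
the top digit by one, and a stack ending in $C2$ is then restored by the
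second rule.

Start from $(Xi,Yj)$ with $i\in\{j,j+1\}$ and read $\sigma^{2-i}\tau$. If
$i=j$, the result is $(X0,Y0)$, as required. If $i=j+1$, it is $(X0,YC2)$. The
call is then completed by
\[
(X0,YC2)\xrightarrow{\sigma^2}(X2,YC2)\xrightarrow{\tau}(X0,YC0).
\]
For the pop we continue instead with
\begin{align*}
(X0,YC2)&\xrightarrow{\sigma}(X1,YC2)\xrightarrow{\tau}(XC2,YC0)\\
&\xrightarrow{\sigma^2}(XC2,YC2)\xrightarrow{\tau}(XC0,YC0),
\end{align*}
and remove the two copies of $C$ by popping equal digits.

For the ``only if'' direction we add \emph{extra moves} from positions
$(Xi,Yj)$ with $i>j$:
\begin{itemize}
\item[-] if $X$ ends in $1V$, one may move to $(X,Y)$ or to $(X,YC)$;
\item[-] if $X$ ends in $2V$, one may move to $(\lambda,\lambda)$.
\end{itemize}
Call a position \emph{good} if it is winning in this extended game. When the
top digits are equal, the only move is the pop. So $(XZ,YZ)$ is good if and
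only if $(X,Y)$ is, and every pair of equal stacks is good.

Read a shortest solution. By Lemma~\ref{live}, all pairs that occur are
positions, and the last one is good. We claim that if the pair after a letter
is good, then so is the pair before it. The letter $b$ appends $0$ to both
stacks, so consider the letter $a$. Each stack followed by $a$ is live, or is
a live string followed by an lhs. In either case it is the code of a digit
string with a nonzero last digit. So the earlier pair is $(Xi0,Yj0)$, say with
$i\ge j$, and the later pair consists of the normal forms of $X(i{+}1)$ and
$Y(j{+}1)$. If $i=2$, then $X$ ends in $1V$ or $2V$, and likewise for $j$ and
$Y$. We must show that $(Xi,Yj)$ is good.

\emph{Case $i\le1$.} The later pair is $(X(i{+}1),Y(j{+}1))$. It has the same
successors as $(Xi,Yj)$, because the moves depend only on $X$, $Y$ and $i-j$.

\emph{Case $i=2>j$.} If $X$ ends in $2V$, an extra move wins at once.
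Otherwise $X$ ends in $1V$ and the later pair is $(X2,Y(j{+}1))$. Its
successors are among $(X,Y)$ and $(X,YC)$, and both are successors of
$(X2,Yj)$.

\emph{Case $i=j=2$.} Write $X=X'eV$ and $Y=Y'fV$ with $e,f\in\{1,2\}$, say
$e\ge f$. If $e=f=1$, the later pair is $(X2,Y2)$ itself. In the other cases
it suffices to show that $(X'e,Y'f)$ is good. If $e=f=2$, the later pair is
$(X'0,Y'0)$, so $(X',Y')$ and $(X'2,Y'2)$ are good. If $e=2$ and $f=1$, the
later pair is $(X'0,Y'C2)$, whose only successors are $(X',Y'C)$ and
$(X'C,Y'C)$. Hence $(X',Y'C)$ or $(X',Y')$ is good, and both are successors of
$(X'2,Y'1)$.

This proves the claim, so $(A0,B0)$ and $(A,B)$ are good. It remains to see
that no extra move ever becomes available from $(A,B)$. After any sequence of
ordinary moves, a nonempty stack with its top digit deleted is a prefix of $A$
or $B$, followed by zero or more nonempty proper prefixes of $C$. Suppose that
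such a string ends in $V$. By the hypothesis on $A$ and $B$, there is at least
one prefix of $C$ in it. The last one has length at most $|V|$, so it is a
suffix of $V$ and of $C$. This is impossible, since $C$ is unbordered.
\end{proof}

\paragraph{The table game.}
This game is specified by a number $M\ge2$, a reflexive symmetric relation $E$
on $\Gamma=\{0,\dots,M-1\}$, and a set $I\subseteq\Gamma\setminus\{M-1\}$. For
$e\ge d$ in $\Gamma$, write $[e,d]$ for the descending string
$e\,(e-1)\cdots d$. The \emph{table} is $T=[M-1,0]$. The stacks are strings
over $\Gamma$, and the moves are
\[
\begin{array}{lll}
\text{pop:} & (Xp,\,Yq)\vdash(X,\,Y) & \text{if } (p,q)\in E,\\[2pt]
\text{call:}& (Xp,\,Yq)\vdash(XT,\,Y)& \text{if } (p,q)\in E,\ p\in I,\
q\notin I.
\end{array}
\]
Encode each $p\in\Gamma$ by the block of digits
\[
\phi(p)=\kappa_p\;\,0\,e_{p,0}\;\,0\,e_{p,1}\cdots0\,e_{p,M-1}\;\,0\,2\,2,
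\]
where
\[
\kappa_p=\begin{cases}0&\text{if }p\in I,\\1&\text{otherwise,}\end{cases}
\qquad\qquad
e_{p,q}=\begin{cases}2&\text{if }q=p,\\0&\text{if }(p,q)\notin E,\\
1&\text{otherwise.}\end{cases}
\]
Put $C=\phi(T)$. Since $M-1\notin I$, this string begins with $1$. Define $V$
by $C=1V$.

\begin{lemma}\label{table}
Suppose that $X,Y\in\Gamma^*$ do not contain the letter $0$. Then
$\code{\phi(X)0},\code{\phi(Y)0}$ have a solution modulo $S_V$ if and only if
$(X,Y)$ is winning in the table game.
\end{lemma}

\begin{proof}
The blocks are distinct and of equal length, and in a product of blocks $22$
occurs only at the ends of blocks. So a prefix of $C$ of length at least two
that is also a suffix must end in the block $\phi(0)$, and is all of $C$. The
first and last digits of $C$ differ. Thus $C$ is unbordered. Since $V$ ends in
$\phi(0)$, it occurs in neither $\phi(X)$ nor $\phi(Y)$. By
Lemma~\ref{digit}, we need only compare the two games.

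Consider the digit game with blocks $\phi(p)$ and $\phi(q)$ on top. A $0$
faces a $2$ somewhere in these blocks exactly when $(p,q)\notin E$. The blocks
can differ only at their $e$-digits and $\kappa$-digits. A call at an
$e$-digit leaves $0$ on top of one stack and the final $2$ of $C$ on top of
the other, so it occurs in no winning play. A call at the $\kappa$-digits is
possible exactly when just one of $p,q$ is in $I$, and it puts $\phi(T)$ on
the stack that held this letter. So the ways of getting through the two blocks
are exactly the moves of the table game.
\end{proof}

\paragraph{The clock machine.}
Every call pushes the same table. Information can still be stored in the
\emph{times} at which calls are made, taken modulo $M$. We now describe a
machine that stores such times.

Let $\mathcal W$ consist of the letters of $\Delta$ and all components of
dominoes in $D$. For each \emph{side} $1,2$ and each $w\in\mathcal W$, take a
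\emph{chain} of $|w|+1$ new objects called \emph{stamps}. The chain consists
of $|w|$ \emph{letter stamps}, labelled in order by the letters of $w$,
followed by a \emph{cap}. There is an edge $s\edge s'$ if $s'$ directly
follows $s$ in a chain, or if $s$ is a cap and $s'$ is the first stamp of a
chain on the same side.

Number the stamps $1,\dots,N$ so that the numbers increase along each chain
and all caps come after all letter stamps. Put
\[ K=4^N,\qquad L=10K,\qquad M=30K. \]
Identify stamp number $n$ with $4^n$ if it is on side~1, and with $L+4^n$ if
it is on side~2. From now on arithmetic is modulo $M$, with residues in
$\Gamma$, and distances are cyclic. We use the familiar Sidon property of
powers of four:
\begin{equation}\label{sidon}
\text{a sum of three stamps determines its summands up to order.}
\end{equation}
To see this, reduce the sum modulo $L$ and write it in base four.

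Let $x$ be a stamp of side~1, $y$ a stamp of side~2, and $t\in\Gamma$. The
triple $(x,y,t)$ is \emph{admissible} if the following conditions hold.
\begin{enumerate}
\item[(a)] If $t=x$, then $y$ is a cap. If $t=x-1$, then $y$ is a letter
stamp. The same holds with $x$ and $y$ exchanged.
\item[(b)] If $t=L$, then $x$ and $y$ are both caps, or are letter stamps with
the same label.
\item[(c)] If $t=M-1$ and $x$ is the cap of the chain of $g$, then $y$ is the
cap or the last letter stamp of the chain of some $h$ with $(g,h)\in D$.
\end{enumerate}

A configuration of the machine consists of a path of stamps on each side and a
\emph{clock} $t\in\Gamma$. A step is possible when both paths are nonempty and
their last stamps form an admissible triple with $t$. The step sets the clock
to $t+1$ and treats each path as follows.
\begin{itemize}
\item[-] If the path has one stamp and $t=L$, it becomes empty.
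\item[-] If it has at least two stamps and the last one equals $t+1$, that
stamp is \emph{removed}.
\item[-] Otherwise it may stay as it is. If $t+1$ is a stamp and there is an
edge to it from the last stamp, the path may instead be \emph{extended} by
$t+1$.
\end{itemize}
On input $(u,v)$ the clock starts at $0$. The first path is the concatenation
of the side~1 chains of the individual letters of $u$, and the second is
formed in the same way from $v$ on side~2. The machine \emph{accepts} if in
some run both paths become empty at the same step.

\begin{lemma}\label{clock}
The clock machine accepts $(u,v)$ if and only if $(u,v)$ is a ``yes'' instance
of $\mathit{MPCP}(D)$.
\end{lemma}

\begin{proof}
A \emph{round} is a passage of the clock from $0$ to $M-1$. Within a round,
extensions and removals on side~1 occur before time $L$, and those on side~2
after it. Condition~(a) says precisely that a path may be extended only while
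the other ends in a cap, and that a stamp may be removed only while the other
path ends in a letter stamp.

Suppose that a round begins with both paths ending in caps, as the first round
does. The first path cannot lose its cap, so it must be extended before the
clock reaches that cap. It can enter any chain, since letter stamps precede
caps. By~(b) it must complete this chain before time $L$, and it is then too
late to enter another in this round. So it gains the chain of one string $g$.
For the same reason the second path gains a nonempty initial part of one
chain. By~(c), this part is the chain of some $h$ with $(g,h)\in D$, with or
without its cap. All these choices are possible. If the cap is included, the
next round is of the same kind.

An accepting run must at some point omit the cap. The labels of the two paths
then spell $ug_1\cdots g_k$ and $vh_1\cdots h_k$, for an arbitrary nonempty
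sequence of dominoes, and the rest of the run is forced. In the next round the
first path cannot be extended and loses its cap. Its last letter stamp
remains, because the clock has already passed it. At time $L$, condition~(b)
compares the last letters of the two strings.

Between this and the next time $L$, first the second path and then the first
loses its last letter stamp. If a cap is exposed, it is removed later in the
same round, and on side~1 this happens before time $L$. The preceding letter
stamp remains, since the clock has passed it. While one path changes the other
ends in a letter stamp, so these removals are allowed and no extension is.
Condition~(c) is vacuous. Thus the successive times $L$ compare the two
strings from right to left. The paths become empty together exactly when the
strings are equal.
\end{proof}

We now choose the table game. It has the number $M$ defined above and the set
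\[ I=\{\,s'-s-1 \mid s\edge s'\,\}, \]
which does not contain $M-1$. Its relation $E$ is the reflexive symmetric
closure of
\[ E_0=\{\,(t-x,\;t-y)\mid (x,y,t)\text{ is admissible}\,\}. \]
These data depend only on $D$. Represent a path $s_1\cdots s_n$ at clock $t$
by the stack
\begin{equation}\label{rep}
[L-s_1,\;s_2-s_1]\;[M-1,\;s_3-s_2]\cdots[M-1,\;s_{n+1}-s_n],
\qquad\text{where } s_{n+1}=t,
\end{equation}
and the empty path by $\lambda$. Let $X_u$ and $Y_v$ represent the two initial
paths at clock $0$. Their first segments are well defined, since as residues
$0<s_2-s_1<K<L-s_1<M-1$. Every segment ends in a nonzero letter, so $X_u$ and
$Y_v$ do not contain $0$.

\begin{lemma}\label{sim}
The position $(X_u,Y_v)$ is winning in the table game if and only if the clock
machine accepts $(u,v)$.
\end{lemma}

\begin{proof}
Consider a configuration with last stamps $x,y$ and clock $t$. The top letters
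of its stacks are $p=t-x$ and $q=t-y$. The difference $p-q=y-x$ is within $K$
of $L$. By~\eqref{sidon} it determines $x$ and $y$, so $(p,q)$ determines the
triple $(x,y,t)$. In particular, $(p,q)\in E_0$ if and only if this triple is
admissible.

By~\eqref{rep}, popping both stacks gives the representation of the
configuration after a step with no extension. This includes the steps that
remove a stamp or empty a path. Extending the first path by $t+1$ amounts to
appending $T$ after the pop. This is a legal call: $p=(t+1)-x-1$ is in $I$,
and $q$ is not, because any two elements of $I$ are within $2K$ of each other.
The second path is treated in the same way. This proves the ``if'' direction.

For the ``only if'' direction, fix a winning play. It suffices to show that
every popped pair is in $E_0$ and that every call is an extension along an
edge. By induction, the play is then the representation of an accepting run.

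Throughout the play, the letter directly below $p\ne M-1$, if there is one, is
$p+1$. Directly below each $M-1$ is a letter $s'-s$ with $s\edge s'$. This is
true initially. Calls preserve it, because $I$ contains neither $M-1$ nor
either of the two bottom letters: these are divisible by $4$, whereas elements
of $I$ are congruent to $3$ modulo $4$. So if $(p,q)$ and $(p',q')$ are popped
in consecutive moves, then either $p\ne M-1$ and $p'=p+1$, or for some edge
$s\edge s'$ the first stack makes
\[
\text{a \emph{call}: } p+1=s'-s,\ \ p'=0,
\qquad\text{or a \emph{return}: } p+1=0,\ \ p'=s'-s.
\]
The same holds for the second stack. Since the stacks are eventually emptied,
every call is followed later by a return on the same stack with the same edge.

In all cases $p'-q'$ is within $2K$ of $p-q$. The pairs in $E_0$ have
difference within $K$ of $L$. The other pairs in $E$ have difference $0$ or
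within $K$ of $2L$. The first popped pair is in $E_0$, and $L=10K$, so all
popped pairs are in $E_0$. It follows also that $p+1$ and $q+1$ are never both
within $K$ of $0$. Hence, when one stack makes a call or a return, the other
makes neither.

Suppose that the first stack makes a call or a return. Let $(x,y,t)$ and
$(x',y',t')$ be the admissible triples of $(p,q)$ and $(p',q')$. From
$q'=q+1$, $p-q=y-x$ and $p'-q'=y'-x'$ we get
\begin{eqnarray}
y'+x+s' & = & y+x'+s \qquad\text{for a call,}\label{call}\\
y'+x+s & = & y+x'+s' \qquad\text{for a return.}\label{ret}
\end{eqnarray}
Suppose that the edge of some call on the first stack belongs to side~2.
By~\eqref{sidon} and~\eqref{call}, $\{y',s'\}=\{y,s\}$ as multisets. As
$s\ne s'$, this gives $y'=s$. Also $p'=0$ gives $t'=x'$, so $s$ is a cap
by~(a). At the corresponding return, \eqref{ret} gives $y=s$ in the same way.
There $p+1=0$ gives $t=x-1$, so $s$ is a letter stamp by~(a). This is a
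contradiction.

Thus the edge of every call on the first stack belongs to side~1.
Now~\eqref{call} gives $\{x,s'\}=\{x',s\}$, so $x=s$ and $t+1=p+1+x=s'$. The
call is therefore the extension of the first path along $s\edge s'$. The
argument for the second stack is symmetric.
\end{proof}

The lemmas combine to give the main result.

\begin{theorem}\label{two}
There is a fixed dwindling, overlap-free (hence convergent) string rewriting
system with two rules over $\{a,b\}$ for which the CT problem is undecidable.
\end{theorem}

\begin{proof}
The set $D$ determines $M$, $E$ and $I$, and hence $V$ and $S_V$. Given
$(u,v)$, compute $\alpha=\code{\phi(X_u)0}$ and $\beta=\code{\phi(Y_v)0}$. By
Lemmas~\ref{table}, \ref{sim} and~\ref{clock}, these strings have a solution
modulo $S_V$ if and only if $(u,v)$ is a ``yes'' instance of
$\mathit{MPCP}(D)$.
\end{proof}

This strengthens both the theorem of~\cite{AHN} and the fixed length-reducing
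example of~\cite{OND}. The first rule of $S_V$ is monadic, and the second
erases only two letters. The alphabet cannot be smaller: over $\{a\}$, the
strings $a^i,a^j$ have a solution exactly when $i-j$ is an integer combination
of the numbers $|l|-|r|$ for the rules $l\to r$.

\subsection{Dwindling systems with one rule}

For a single rule $l\to r$ we distinguish whether or not $r$ is also a suffix
of $l$. This distinction, and the use of the longest common suffix, come from
the work of Adian and Oganesian on cancellativity and compression in
one-relation monoids; see~\cite[Sections~2.2 and~3]{NB}. The proof below does
not depend on their results.

\begin{theorem}\label{one}
The CT problem is decidable in polynomial time for dwindling convergent
systems with one rule, where the rule is part of the input.
\end{theorem}

\begin{proof}
We may assume that $\alpha$ and $\beta$ are irreducible and distinct. Suppose
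that $W=W_1c$ is a shortest solution, where $c$ is a letter. Then
$X=(\alpha W_1)\nf$ and $Y=(\beta W_1)\nf$ are distinct. If $Xc$ and $Yc$ were
both irreducible, or both ended in $l$, the equality of their normal forms
would give $X=Y$. So, up to symmetry, there is a string $P$ with
\[ Xc=Pl,\qquad Yc=Pr. \]

\emph{Case 1: $r$ is not a suffix of $l$.} Let $s$ be the longest common
suffix of $l$ and $r$, so that $|s|<|r|$. Rewriting preserves every suffix of
length at most $|s|$. If $|W_1|\ge|s|$, then $X$ and $Y$ both end in the last
$|s|$ letters of $W_1$. Then $Pl$ and $Pr$ share a suffix of length $|s|+1$,
contrary to the choice of $s$. Hence $|W_1|<|s|$, and $W_1$ is a suffix of
$X$. So $W$ is a suffix of $Pl$ of length at most $|s|$, that is, a suffix of
$s$. It suffices to test these suffixes.

\emph{Case 2: $r$ is a suffix of $l$.} We claim that, while $W$ is read, the
first stack always has the form $\alpha'Z$, where $\alpha'$ is a prefix of
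$\alpha$ and $Z$ is a suffix of the part of $W$ read so far. Only a letter $d$
with $\alpha'Zd=\gamma l$ needs attention. Since $W$ is irreducible, $l$ is
longer than $Zd$. Thus $l=l'Zd$ and $\alpha'=\gamma l'$ for some $l'$. Either
$r$ is a suffix of $Zd$, or $r=r'Zd$. In the latter case $r'$ is a prefix of
$l$ shorter than $l'$, and so a prefix of $l'$. In both cases the new stack
$\gamma r$ has the claimed form.

This also shows that every reduction on the first stack has the form
$\gamma l\to\gamma r$ with $\gamma$ a prefix of $\alpha$. The same holds for
the second stack and $\beta$. Let $\Pi$ be the set of prefixes of the strings
$\gamma l$, where $\gamma$ is a prefix of $\alpha$ or $\beta$. The final stack
$Pr$ results from a reduction, so it lies in $\Pi$. Every earlier stack is a
prefix either of the next string to be reduced on its side or of the final
stack, so it lies in $\Pi$ too.

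The set $\Pi$ consists of polynomially many strings of linear length. Form the
graph on pairs of irreducible strings of $\Pi$ whose edges are given by
reading one letter. A solution exists if and only if a pair of equal strings
is reachable from $(\alpha,\beta)$ in this graph.
\end{proof}

Thus two is the least number of rules for which CT is undecidable in the class
of dwindling convergent systems.

\subsection{Dwindling systems with short rules}

We construct a second system $S$ from $D$. Pad all components of dominoes with
a new \emph{blank} letter $\square$ to a common length $m\ge2$, and add an
all-blank domino $d_0\notin D$. For each domino $d$, including $d_0$, take
\emph{nodes} $(d,1),\dots,(d,2m)$. The odd nodes are labelled in order by the
letters of the first component of $d$, and the even nodes by those of the
second. Put $(d,j)\prec(d,j+1)$ for $j<2m$, and $(d,2m)\prec(d',1)$ for all
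$d,d'$. Each letter of $\Delta$ is its own label.

The alphabet of $S$ consists of $\Delta$, the nodes, a \emph{flag} $\hat e$
for each node $e$, a symbol $\bar c$ for each $c\in\Delta\cup\{\square\}$, and
two symbols $\bot$ and $\$$. The Class~I rules are, for all nodes
$e\prec f\prec g$,
\[
e\,g\,\$\to e\,g,\qquad \hat f\,g\,\$\to\hat f,\qquad
g\,\hat g\,\$\to g\,\hat g,\qquad \hat f\,\hat g\,\$\to\lambda .
\]
The Class~II rules are, for $d\in D$, $e=(d,2m-1)$ and $f=(d,2m)$,
\[ e\,\bot\,\$\to e,\qquad \hat f\,\bot\,\$\to\lambda . \]
The Class~III rules are, for each node or letter $z$ of $\Delta$, with label
$c$,
\[
z\,\bar c\,\$\to\lambda,\qquad\text{and}\qquad
z\,\bar\square\,\$\to z\quad\text{if }c\ne\square .
\]
The left-hand sides are distinct, have length three and contain $\$$ exactly
at the end. So $S$ is overlap-free, and it is dwindling.

\begin{theorem}\label{three}
There is a fixed dwindling, overlap-free (hence convergent) string rewriting
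system, all of whose left-hand sides have length three, for which the CT
problem is undecidable.
\end{theorem}

\begin{proof}
Given $(u,v)$, let $e_0=(d_0,2m-1)$ and $f_0=(d_0,2m)$, and put
$\alpha=u\,e_0$ and $\beta=v\,f_0\hat f_0$. Both strings are live. Say that a
symbol $z$ is \emph{enabled} if reading $z\$$ applies a rule to both stacks.
We first determine what can be reached by reading such pairs $z\$$.

Suppose that the tops are $e$ and $\hat f$, where $e\prec f$ and $f$ lies
under the flag, as is the case initially. The index of a node advances by one
modulo $2m\ge4$ along $\prec$. Hence the enabled symbols are the nodes $g$
with $f\prec g$, and also $\bot$ if $f$ is the last node of a domino of $D$.
After $g\$$ the tops are $g$ and $\hat f$, and only $\hat g$ is enabled.
Reading $\hat g\$$ pushes $\hat g$ and pops $\hat f$, which restores the
situation with the stacks exchanged. So whole dominoes are laid down, odd
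nodes on the first stack and even nodes on the second, until $\bot\$$ removes
the flag. Before that, exactly one stack has a flag, so the stacks differ.
After it, their labels with blanks deleted spell $ug_1\cdots g_k$ and
$vh_1\cdots h_k$, for an arbitrary nonempty sequence of dominoes of $D$.

Now there are no flags, and the nodes on the two stacks have different
parities. So only Class~III symbols can be enabled. They pop blank tops, or
pop two tops with the same label. Since the bottom letters are not blank, the
stacks can be made equal if and only if the two strings are equal. In
particular, a ``yes'' instance of $\mathit{MPCP}(D)$ gives a solution.

Conversely, let $W$ be a shortest solution. It ends in $\$$, since any other
last symbol could be dropped. By Lemma~\ref{live}, every $\$$ in $W$ applies a
rule to both stacks. No $\$$ directly follows two symbols other than $\$$,
since $W$ is irreducible. So $W$ is a product of pairs $z\$$ with $z$ enabled,
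and single symbols $\$$. Consider the first single $\$$, if there is one. The
stacks before it are as described above: they contain only nodes, letters of
$\Delta$ and possibly a flag on top. The only rules that can apply are
$e\,g\,\$\to e\,g$ and $g\,\hat g\,\$\to g\,\hat g$. They leave the stacks
unchanged, contrary to the minimality of $W$. Hence $W$ consists of enabled
pairs, and $(u,v)$ is a ``yes'' instance.
\end{proof}

The length three is optimal. A dwindling system whose left-hand sides have
length at most two is monadic, so in the convergent case its CT problem is
decidable in polynomial time by~\cite{OND}.

\section{Common Equation Problem}

The other dual of unification in~\cite{AHN} is the \emph{Common Equation (CE)}
problem, formulated there for strings as follows.
\begin{description}
\item[Input:] A system $R$ over $\Sigma$ and strings
$\alpha_1,\alpha_2,\beta_1,\beta_2\in\Sigma^*$.
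\item[Question:] Are there $W_1,W_2\in\Sigma^*$ with
$\alpha_1W_1\approx_R\alpha_2W_2$ and $\beta_1W_1\approx_R\beta_2W_2$?
\end{description}
As observed in~\cite{AHN}, the case $\alpha_2=\beta_2=\lambda$ is CT. Hence CE
is undecidable for each of the fixed systems of Theorems~\ref{two}
and~\ref{three}. Theorem~\ref{one} concerns CT only, and we do not settle CE
for one rule.

\end{document}
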